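# Short Proofs for Truthful Fair Auctions of Indivisible Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barman, Ghalme, Jain, Kulkarni, and Narang (2019) gave two polynomial-time truthful auctions for indivisible goods when each bidder's valuation is a private multiple of one public additive function. The first is envy-free up to one good (EF1) and obtains half the welfare of the best EF1 allocation. The second, for fixed $\varepsilon>0$, gives every bidder a $(1/2-\varepsilon)$ fraction of her maximin share (MMS) and obtains at least the welfare of the best MMS allocation. Their proofs go through majorization inequalities.

We prove both theorems directly. The EF1 guarantee follows from two ways of handing out the bundles of an arbitrary partition, and it comes with the slightly better ratio $n/(2n-1)$ for $n$ bidders. The MMS guarantee follows from one counting inequality for bag filling. Like the original, the MMS auction uses Woeginger's approximation scheme to estimate the maximin share.

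## 1 Introduction

An auctioneer who must treat the bidders fairly cannot simply sell everything to the one who values it most. A natural goal is then to compete with the best fair allocation, while giving the bidders no reason to lie. Barman, Ghalme, Jain, Kulkarni, and Narang [BGJKN19] studied this problem in a *single-parameter environment*. Here the goods have public additive weights $w$, and bidder $i$ values a set $S$ at $v_iw(S)$, where only $v_i$ is private. Advertising slots with known click rates are a standard example.

Their two main theorems concern envy-freeness up to one good (EF1) and the maximin share (MMS), both defined by Budish [Bud11]. In each case, their auction partitions the goods without looking at the bids and then gives heavier bundles to higher bidders. They analyze it by comparing all prefix sums of the sorted bundle weights with those of an optimal allocation.

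This note keeps that auction format and replaces the analysis. The sorted assignment is the *best* way to hand out the given bundles, so any other way of handing them out gives a lower bound on its welfare. We may therefore use an assignment chosen at random, or one chosen with full knowledge of the optimum.

### 1.1 Additional Related Work

We know of no proofs of these two theorems other than those in [BGJKN19]. Aziz et al. [AHMS23] and Bu et al. [BLLST22] study welfare maximization under fairness constraints for general additive valuations, with nonstrategic agents.

The tools used here are classical. Optimizing over a fixed set of outcomes and charging Vickrey–Clarke–Groves (VCG) payments is the maximal-in-range method [NR07]. Goel, Karande, and Wang [GKW10] applied it to valuations of the form $v_iw(S)$. Round robin is well known to be EF1 [CKM+16], and bag filling is a standard way to approximate maximin shares [GHS+18].

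Our EF1 argument is modeled on Graham's analysis of list scheduling [Gra66], which bounds a machine's load by the average load plus one job. The constant $2-1/n$ and the tight example below come from that analysis. Guarantees for all prefix sums of a load vector have also been studied in scheduling and resource allocation; see, e.g., [GM06].

### 1.2 Our Contributions and Techniques

(i) **FA-EF1.** The proof in [BGJKN19] shows that any two EF1 partitions $1/2$-majorize each other. It sorts both partitions, locates a crossing index, and treats the prefixes on either side of that index separately. A further lemma converts majorization into welfare through summation by parts.

We retain one idea from that proof, namely splitting off a heaviest good from each optimal bundle. A random assignment pays for what remains of the bundles, and one explicit assignment pays for the heaviest goods. No prefix sums, crossing index, case distinction, or conversion lemma are needed. The welfare bound holds for *every* partition, and the majorization lemma of [BGJKN19] is a special case of it.

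(ii) **FA-MMS.** The algorithm in [BGJKN19] has three classes of goods, four phases, and three exits. Its analysis uses two lemmas supported by seven claims, including one on the structure of optimal allocations.

We retain its threshold of half the estimated maximin share, and its idea of collecting all surplus goods in one bundle. Our version forms bags and keeps the $n-1$ lightest. One count shows that the bundles of any MMS allocation can be matched to distinct bags that are no heavier. Both fairness and welfare follow from this matching.

The third result of [BGJKN19], on Nash social welfare, is an immediate application of a known approximation scheme, and we do not revisit it.

## 2 Preliminaries

There are $n$ agents and $m$ goods. Good $g\in[m]$ has a public weight $w(g)\ge0$, and $w(S):=\sum_{g\in S}w(g)$. Write $W:=w([m])$. Let $h(S)$ be the weight of a heaviest good in $S$, with $h(\emptyset):=0$.

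A *partition* divides all the goods into $n$ possibly empty bundles. An *allocation* $\mathcal S=(S_1,\dots,S_n)$ is a partition in which agent $i$ receives $S_i$. Agent $i$ has a private parameter $v_i\ge0$, and the social welfare is
$$\mathrm{SW}(\mathcal S):=\sum_{i=1}^n v_i\,w(S_i).$$

### 2.1 Fairness Notions

As in [BGJKN19], fairness is measured by $w$. For positive $v_i$, this is the same as measuring it by the agents' valuations.

(i) An allocation $\mathcal S$ is *EF1* if $w(S_i)\le w(S_j)+h(S_i)$ for all $i,j\in[n]$.

(ii) The *maximin share* is $\mu:=\max_{\mathcal S}\min_i w(S_i)$. An allocation is *$\alpha$-approximate MMS* if every bundle weighs at least $\alpha\mu$. It is *MMS* if this holds with $\alpha=1$. An MMS allocation exists by the definition of $\mu$.

Neither property is affected by permuting the bundles. The problems **FA-EF1** and **FA-MMS** ask to maximize $\mathrm{SW}$ over EF1 allocations and over MMS allocations, respectively.

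### 2.2 Mechanism Design Terminology

A mechanism maps nonnegative bids $b=(b_1,\dots,b_n)$ to an allocation $\mathcal A$ and payments $p_1,\dots,p_n$. The utility of agent $i$ is $v_iw(A_i)-p_i$. The mechanism is *dominant strategy incentive compatible* (DSIC) if, whatever the other bids $b_{-i}$ are, bidding $v_i$ maximizes this utility and makes it nonnegative. Welfare guarantees refer to truthful bids.

## 3 Main Results

Both statements concern the setting of Section 2. They are Theorems 1 and 2 of [BGJKN19], except that the ratio stated there for the first is $1/2$.

**Theorem 1.** *FA-EF1 admits a deterministic, polynomial-time, DSIC mechanism whose allocation is EF1 and has welfare at least $\frac{n}{2n-1}>\frac12$ times the optimum.*

**Theorem 2.** *For every fixed $\varepsilon\in(0,1)$, there is a deterministic, polynomial-time, DSIC mechanism whose allocation is $(1/2-\varepsilon)$-approximate MMS and has welfare at least the optimum of FA-MMS.*

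## 4 Mechanism Design to Algorithm Design

An *assignment* of a partition $\mathcal P$ is an allocation obtained by permuting its bundles. Define
$$V_{\mathcal P}(b):=\max\Big\{\sum_{i=1}^n b_i\,w(A_i)\ :\ \mathcal A\text{ is an assignment of }\mathcal P\Big\}.$$
By the rearrangement inequality, the maximum is attained by giving heavier bundles to higher bidders. It can therefore be computed by sorting. The following lemma is the usual VCG argument, included for completeness.

**Lemma 1.** *If $\mathcal P$ is computed in polynomial time without using the bids, then some polynomial-time DSIC mechanism outputs an assignment of $\mathcal P$ with welfare $V_{\mathcal P}(v)$.*

*Proof.* Output an assignment $\mathcal A$ attaining $V_{\mathcal P}(b)$, and charge $p_i:=V_{\mathcal P}(0,b_{-i})-\sum_{j\ne i}b_jw(A_j)\ge0$. The utility of agent $i$ is
$$v_iw(A_i)+\sum_{j\ne i}b_jw(A_j)-V_{\mathcal P}(0,b_{-i})\ \le\ V_{\mathcal P}(v_i,b_{-i})-V_{\mathcal P}(0,b_{-i}).$$
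The right side is nonnegative and independent of $b_i$, and equality holds when $b_i=v_i$. ∎

It remains to find, from $w$ and $n$ alone, a fair partition $\mathcal P$ for which $V_{\mathcal P}(v)$ is large.

## 5 Proof of Theorem 1

**Lemma 2.** *For every partition $\mathcal P$ and every EF1 allocation $\mathcal S$,*
$$\mathrm{SW}(\mathcal S)\le\Big(2-\frac1n\Big)V_{\mathcal P}(v).$$

*Proof.* Summing the EF1 inequality over $j\ne i$ and adding $w(S_i)$ to both sides gives $n\,w(S_i)\le W+(n-1)h(S_i)$. Hence
$$\mathrm{SW}(\mathcal S)\ \le\ \sum_i v_i\frac Wn\ +\ \Big(1-\frac1n\Big)\sum_i v_i\,h(S_i).$$
We show that each of the two sums is at most $V_{\mathcal P}(v)$.

The first sum is the expected welfare of a uniformly random assignment of $\mathcal P$.

For the second, let each agent $i$ with $S_i\ne\emptyset$ mark a heaviest good $g_i\in S_i$. Give each bundle of $\mathcal P$ that contains a mark to an agent of largest parameter among those who marked it. Nobody gets two bundles, because nobody made two marks, so this extends to an assignment of $\mathcal P$. The goods $g_i$ are distinct, and each $g_i$ now belongs to an agent with parameter at least $v_i$. This assignment therefore has welfare at least $\sum_i v_ih(S_i)$. ∎

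**Proof of Theorem 1.** Form $\mathcal P$ by dealing the goods cyclically into $n$ bundles, heaviest first. For all $i$ and $j$, the $(k+1)$st good of $P_i$ is dealt after the $k$th good of $P_j$, so it is no heavier. Summing over $k\ge1$ gives $w(P_i)-h(P_i)\le w(P_j)$. Thus every assignment of $\mathcal P$ is EF1. Now apply Lemmas 1 and 2. ∎

The next two remarks are not needed for the theorem.

**Remark 1.** Let $v_i=1$ for the agents holding the $k$ heaviest bundles of $\mathcal S$, and let $v_i=0$ otherwise. Lemma 2 then says that the $k$ heaviest bundles of $\mathcal P$ weigh at least $\frac n{2n-1}$ times as much as those of $\mathcal S$. This recovers the majorization result [BGJKN19, Lemma 2], without its assumption that $\mathcal P$ is EF1.

**Remark 2.** The constant in Lemma 2 is tight, even when $\mathcal P$ is EF1. Take one good of weight $n$, together with $n(n-1)$ goods of weight $1$, and let $v=(1,0,\dots,0)$. A partition $\mathcal P$ into bundles of weight $n$ has $V_{\mathcal P}(v)=n$. Giving $n-1$ unit goods to everyone, and the heavy good to agent 1, is EF1 and has welfare $2n-1$.

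## 6 Proof of Theorem 2

As in [BGJKN19], we estimate $\mu$ using the following result of Woeginger [Woe97]: *for fixed $\varepsilon\in(0,1)$, given $n$ and the weights, one can compute in polynomial time a partition whose lightest bundle weighs at least $(1-\varepsilon)\mu$.* Let $t$ be half the weight of that bundle, so that
$$(1-\varepsilon)\mu\le 2t\le\mu .$$
Only the number $t$ is used below. If $t=0$, then $\mu=0$, and Lemma 1 applied to $([m],\emptyset,\dots,\emptyset)$ gives the largest possible welfare. So assume $t>0$.

Call a good *large* if it weighs at least $t$, and *small* otherwise. Form *bags* as follows.

> Each large good is a bag by itself. Put the small goods one at a time into a pile. Whenever the pile weighs at least $t$, declare it a bag and start a new pile.

Every bag weighs at least $t$, and every bag of small goods weighs less than $2t$. The final pile is not a bag and weighs less than $t$.

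**Lemma 3.** *For every MMS allocation $\mathcal O$, there are distinct bags $B_1,\dots,B_n$ with $w(B_i)\le w(O_i)$ for all $i$.*

*Proof.* If $O_i$ contains a large good, let $B_i$ be the bag consisting of one such good. Suppose that $r$ bundles of $\mathcal O$ contain no large good, and that there are $s$ bags of small goods. Then
$$2tr\ \le\ r\mu\ \le\ w(\text{small goods})\ <\ 2ts+t,$$
so $r\le s$. Each of these $r$ bundles $O_i$ can therefore take its own bag of small goods, which weighs less than $2t\le\mu\le w(O_i)$. ∎

**Proof of Theorem 2.** By Lemma 3, there are at least $n$ bags. Let $\mathcal P$ consist of the $n-1$ lightest bags, with ties broken in a fixed order, and one bundle $R$ holding all other goods. Every bundle of $\mathcal P$ contains a bag, so it weighs at least $t\ge(1/2-\varepsilon)\mu$.

To bound the welfare, number the agents so that $v_1$ is largest. Let $\mathcal O$ be optimal for FA-MMS, and take $B_1,\dots,B_n$ from Lemma 3. Give $R$ to agent 1. List the other agents in nondecreasing order of $w(B_i)$, and give the $k$th of them the $k$th lightest of all the bags. This is an assignment $\mathcal A$ of $\mathcal P$. Since the $B_i$ are distinct bags,
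$$w(A_i)\le w(B_i)\le w(O_i)\qquad\text{for all } i\ge2 .$$
Both $\mathcal A$ and $\mathcal O$ have total weight $W$, so
$$\mathrm{SW}(\mathcal A)-\mathrm{SW}(\mathcal O)=\sum_{i=2}^n(v_1-v_i)\big(w(O_i)-w(A_i)\big)\ \ge\ 0 .$$
Hence $V_{\mathcal P}(v)\ge\mathrm{SW}(\mathcal O)$. The partition $\mathcal P$ was computed in polynomial time without the bids, so Lemma 1 completes the proof. ∎

## 7 Conclusion and Future Work

Both guarantees of [BGJKN19] follow by exhibiting good assignments of a fixed partition. For EF1, the choice of partition matters only for fairness, since every partition meets the welfare bound. Remark 2 limits this analysis, but it does not rule out a better ratio from a more carefully chosen partition. For MMS, the only step that takes more than sorting time in the construction of the partition is the estimate of $\mu$. It would be interesting to find an equally short argument that avoids this estimate and removes the loss of $\varepsilon$.
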